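# Square-Root Speedup Is Optimal for Decentralized Stochastic Compositional Optimization over a Task Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized meta-learning, each of $K$ devices draws its own tasks, and every task is a composition of two stochastic functions. We ask how much time the extra devices can save in finding an $\epsilon$-stationary point of the expected loss. We assume smooth mean functions and unbiased oracles with bounded moments. In one round, a device makes one oracle call on one of its own tasks and talks to its neighbors. For $K\le\epsilon^{-2}$, we prove that the optimal dimension-free number of rounds is $\tilde\Theta(\epsilon^{-4}/\sqrt K)$ on every connected network. Up to factors polylogarithmic in $1/\epsilon$, the best possible speedup is therefore $\sqrt K$ rather than $K$, even though the devices are statistically identical. The lower bound covers all randomized algorithms and allows free communication. Its instance has dimension polynomial in $1/\epsilon$ and outer noise that is discontinuous in the query. Some such irregularity is necessary: if sampled outer gradients are mean-square Lipschitz and can be evaluated at two points, a second method needs only $\tilde O(\epsilon^{-4}/K)$ rounds for $K\le\epsilon^{-1}$.

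## 1 Introduction

Many learning problems average a nested loss over a population of tasks:

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_{\tau\sim\mathcal P}[F_\tau(x)],\qquad F_\tau(x)=f_\tau(g_\tau(x)).\tag{1}$$

Here $g_\tau:\mathbb R^d\to\mathbb R^{d'}$ and $f_\tau:\mathbb R^{d'}\to\mathbb R$ are available only through samples. In model-agnostic meta-learning [3], $g_\tau$ adapts the model to task $\tau$ and $f_\tau$ is the test loss. We seek an $\epsilon$-stationary point, that is, an output $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.

Gao and Huang [1] began the study of decentralized compositional optimization, with linear speedup as their goal. Their analysis gives each device one fixed pair of functions, and states a bound of $O(\epsilon^{-6}/K)$ samples per device in our normalization. Their application, however, is Eq. (1): the devices keep drawing tasks from a common distribution. A single machine can solve Eq. (1) with $\tilde O(\epsilon^{-4})$ samples [5], so a true linear speedup would mean $\tilde O(\epsilon^{-4}/K)$ rounds. Without the composition, minibatch SGD achieves this rate.

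We show that this rate is impossible under the smoothness and moment assumptions of [1]. Three costs conflict:

1. A task must be *prepared* with about $\epsilon^{-2}$ inner samples before it gives a nearly unbiased gradient, and only its owner can draw them.
2. Each step needs about $\epsilon^{-2}$ outer samples from prepared tasks.
3. In high dimension the iterate can overfit a task after a few uses, so prepared tasks wear out.

If every step uses $k$ prepared tasks, it takes $\epsilon^{-2}/k$ rounds to query them and $k\epsilon^{-2}/K$ rounds to replace them. The best choice is $k=\sqrt K$. Our contributions make this calculation rigorous.

- We give a relay method that needs $\tilde O(\epsilon^{-4}/\sqrt K)$ rounds on every connected network with $K\le\epsilon^{-2}$ devices. The bound does not involve the spectral gap.
- We prove a matching lower bound in high dimension. More generally, an algorithm with $R$ rounds and $W\le\epsilon^{-6}$ oracle calls in total needs $RW=\tilde\Omega(\epsilon^{-8})$. Hence an algorithm whose total cost is $\tilde O(\epsilon^{-4})$ gains only a polylogarithmic factor from parallelism.
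- We show that linear speedup returns, for $K\le\epsilon^{-1}$, when sampled outer gradients are mean-square Lipschitz and can be evaluated at two points.

## 2 Related Works

### 2.1 Stochastic Compositional Optimization Problem

Wang, Fang and Liu [2] introduced stochastic compositional gradient descent, which tracks the inner function along the iterates. Eq. (1) is a conditional stochastic optimization problem. For such problems, Hu et al. [4] obtained the complexity $O(\epsilon^{-6})$, and Hu, Chen and He [5] reduced it to $\tilde O(\epsilon^{-4})$ with multilevel Monte Carlo [6]. Multilevel estimators contain rare but long computations. Asi et al. [7] pointed out that this obstructs parallelization. Ishikawa [8] reduced the delay by reusing old high-level gradients when the level differences become increasingly smooth, a property we do not assume.

Our methods combine multilevel estimation with inner tracking. The tracking rule is the path-integral estimator of Arjevani et al. [9], applied to the inner function. The new element is the schedule, which prepares tasks for future iterates in a pipeline.

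### 2.2 Decentralized Training Methods and Lower Bounds

Decentralized SGD has linear speedup [10], and Tyurin and Richtárik [11] characterized the optimal time for non-compositional problems on general networks. Work following [1] treats multi-level [12] and minimax [13] compositions with fixed local functions. The closest upper bounds for Eq. (1) that we know are due to Wu et al. [14]. With a server and smooth samples, they use $O(\epsilon^{-6}/K)$ samples per device, or $O(\epsilon^{-5}/K)$ with variance reduction. Up to logarithms, Theorem 1 improves on both for $K\ll\epsilon^{-2}$.

The lower bound $\Omega(\epsilon^{-4})$ on the total number of samples for ordinary stochastic optimization [16] gives only $\epsilon^{-4}/K$ rounds. We know of no earlier lower bound of order $\epsilon^{-4}/\sqrt K$ for Eq. (1). Our proof borrows chains and random rotations from [15, 16], and the smooth frontier indicator and rarely revealed gradient terms from [16]. Identifying the data that an algorithm has used, and then making those data useless, is the idea behind interactive fingerprinting [17, 18]. Encoding the training set in the iterate appears in generalization lower bounds for gradient methods [19]. Here we must do this against every algorithm, while keeping every task uniformly smooth.

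## 3 Decentralized Stochastic Compositional Optimization Methods

### 3.1 Problem Definition

**Assumption 1.** *The $K$ devices form a connected undirected graph.*

In each round, every device makes at most one oracle call and then exchanges messages with its neighbors. The call concerns either a new task drawn independently from $\mathcal P$ or any task that this device drew earlier.

- An *inner call* at $x$ returns $g_\tau(x;\xi)$ and $\nabla g_\tau(x;\xi)$.
- An *outer call* at $y$ returns $\nabla f_\tau(y;\zeta)$.

Every call uses a fresh sample. Devices may store and send anything that they have seen, but only the owner of a task can query it. A method with $T$ iterations, batch size $B$ and one gossip step per iteration takes $O(TB)$ rounds. Thus rounds correspond to the per-device sample complexity of [1].

Both of our methods use the update

$$x_{t+1}=x_t-\eta\, z_t/\|z_t\|,\qquad \eta=\epsilon/4,\tag{4}$$

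for $T=\lceil16/\epsilon^2\rceil$ iterations, and return a uniformly random iterate among $x_0,\dots,x_{T-1}$. We set $x_{t+1}=x_t$ if $z_t=0$, and $x_s=x_0$ for $s<0$. The estimate $z_t$ is built from the two quantities below.

The first estimates $g_\tau(x_t)$ over a window of $w$ iterations. Write $g_\tau(x;n)$ for the average of $n$ fresh samples, and likewise for gradients. With independent $\upsilon_{s,i}$ uniform on $[0,1]$, let

$$u_{w,n}=g_\tau(x_{t-w+1};wn)+\sum_{s=t-w+2}^{t}\frac1n\sum_{i=1}^n\nabla g_\tau\big(x_{s-1}+\upsilon_{s,i}(x_s-x_{s-1});\xi_{s,i}\big)(x_s-x_{s-1}).\tag{2}$$

It is computed in *stages* $s=t-w+1,\dots,t$. Stage $s$ draws $n$ of the samples in the first term and evaluates the $s$-th summand, if there is one. It makes at most $2n$ calls and needs no iterate later than $x_s$.

The second is the plug-in gradient

$$D(u,n)=\nabla g_\tau(x_t;n)^T\nabla f_\tau(u;n).\tag{3}$$

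### 3.2 Relay-based Decentralized Stochastic Compositional Gradient Descent Method

Let $k=\lfloor\sqrt K\rfloor$, and take $k^2$ devices that induce a connected subgraph. The vertices of a connected graph can be ordered cyclically so that consecutive ones are at distance at most three [20]. Cut this cycle into $k$ groups of $k$ consecutive devices. The groups take turns, with group $t$ (indices modulo $k$) performing iteration $t$ while the others prepare their next tasks.

For a batch size $b=2^J$ and a given task, define

$$D_{-1}=0,\qquad D_j=D(u_{1,2^j},2^j)\quad(0\le j\le J),\qquad D_{J+1}=D(u_{k,b},b).$$

**Algorithm 1** (Relay method). For $t=0,\dots,T-1$:

1. Each device of group $t$ has drawn one task in advance, and has computed the stages of $u_{k,b}$ for it as the iterates arrived. It now computes $D_{J+1}-D_J$ for this task.
2. For each $0\le j\le J$, the device averages $D_j-D_{j-1}$ over $b2^{-j}$ new tasks.
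3. The device adds these $J+2$ vectors and discards the tasks.
4. The group averages the results to obtain $z_t$, applies Eq. (4), and sends $x_{t+1}$ around the cycle.

### 3.3 Coupled Decentralized Stochastic Compositional Gradient Descent Method

If an outer sample can be evaluated at two nearby points with nearly the same result, fewer prepared tasks suffice. Let $k$ now be the largest power of two not exceeding $K$, and again use $k$ connected devices. Let $b$ be a power of two and write $kb=2^J$. For $0\le j\le J$, put $w_j=\max\{1,2^j/b\}$ and $u^{(j)}=u_{w_j,2^j/w_j}$. A *level-$j$ sample* uses one new task and equals

$$Y_j=\nabla g_\tau(x_t;\xi)^T\big[\nabla f_\tau(u^{(j)};\zeta)-\nabla f_\tau(u^{(j-1)};\zeta)\big],$$

where the second term in brackets is omitted for $j=0$.

**Algorithm 2** (Coupled method). For $t=0,\dots,T-1$:

1. For each $j$ with $w_j=1$, every device delivers $b2^{-j}$ level-$j$ samples.
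2. For each $j$ with $w_j>1$, device $i$ delivers one level-$j$ sample if $i\equiv t\pmod{w_j}$. It has computed the required stages during the last $w_j$ iterations.
3. The devices form $z_t$ by summing over $j$ the mean of the $2^{J-j}$ level-$j$ samples. They all apply Eq. (4).

## 4 Convergence Analysis

### 4.1 Assumptions

Assumptions 2–4 are those of [1], imposed on every task, with all constants normalized to one. Matrix norms are spectral norms. We also assume $F(x_0)-\inf F\le1$. Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $\epsilon$ is smaller than an absolute constant.

**Assumption 2.** *(Smoothness) The maps $\nabla f_\tau$ and $\nabla g_\tau$ are 1-Lipschitz.*

**Assumption 3.** *(Bounded gradient) $\mathbb E\|\nabla f_\tau(y;\zeta)\|^2\le1$ and $\mathbb E\|\nabla g_\tau(x;\xi)\|^2\le1$.*

**Assumption 4.** *(Bounded variance) The outputs $g_\tau(x;\xi)$, $\nabla g_\tau(x;\xi)$ and $\nabla f_\tau(y;\zeta)$ are unbiased, and each has variance at most one.*

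It follows that $F$ is 2-smooth and $\|\nabla F_\tau\|\le1$. As is usual in oracle complexity, $\nabla f_\tau(y;\zeta)$ denotes any estimator with these properties. It need not be continuous in $y$ or be a gradient field. The next assumption is used only in Theorem 2.

**Assumption 5.** *(Smooth outer samples) One sample $\zeta$ can be evaluated at two points, and $\mathbb E\|\nabla f_\tau(y;\zeta)-\nabla f_\tau(y';\zeta)\|^2\le\|y-y'\|^2$.*

### 4.2 Convergence Rate

In both algorithms, let $b$ be the least power of two with $kb\ge C\epsilon^{-2}\log(1/\epsilon)$, for a sufficiently large $C$.

**Theorem 1.** *Under Assumptions 1–4, if $K\le\epsilon^{-2}$, Algorithm 1 finds an $\epsilon$-stationary point in*

$$O\Big(\frac{\log^2(1/\epsilon)}{\sqrt K\,\epsilon^4}\Big)\ \text{rounds}.$$

**Theorem 2.** *Under Assumptions 1–5, if $K\le\epsilon^{-1}$, Algorithm 2 finds an $\epsilon$-stationary point in*

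$$O\Big(\frac{\log^2(1/\epsilon)}{K\epsilon^4}\Big)\ \text{rounds}.$$

The main result is that Theorem 1 cannot be improved beyond logarithms.

**Theorem 3.** *There is a family of problems satisfying Assumptions 2–4, in dimension $\mathrm{poly}(1/\epsilon)$, with the following property. Consider any randomized algorithm, with any number of devices and unrestricted communication. Suppose that it uses at most $R$ rounds and at most $W$ oracle calls in total, where $1\le R\le W\le\epsilon^{-6}$. If it finds an $\epsilon$-stationary point of every problem in the family, then*

$$\sqrt{RW}\ \ge\ \frac{c}{\epsilon^4\log^{21}(1/\epsilon)}.$$

*In this family the inner functions are affine and their Jacobians are returned exactly.*

**Corollary 1.** *Under Assumptions 1–4, on every connected network with $K\le\epsilon^{-2}$ devices, the optimal dimension-free number of rounds is $\tilde\Theta(\epsilon^{-4}/\sqrt K)$. Here $\tilde\Theta$ hides only powers of $\log(1/\epsilon)$.*

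*Proof.* Theorem 1 gives the upper bound. If $KR\le\epsilon^{-6}$, apply Theorem 3 with $W=KR$. Otherwise $R>\epsilon^{-6}/K\ge\epsilon^{-4}/\sqrt K$. ∎

**Remark 1.** In this range, a ring is as fast as a complete graph up to logarithms. The limit on the speedup comes from the composition and not from the network.

**Remark 2.** Theorem 3 concerns Eq. (1). It does not apply to the average of $K$ fixed tasks analyzed in [1], where there is no population to generalize to. Because of the logarithms, it rules out linear speedup only when $K$ exceeds a power of $\log(1/\epsilon)$.

### 4.3 Proof Sketch

**Proof sketch of Theorems 1 and 2.** A prepared task influences no iterate before the one for which it was prepared, so it is an independent draw from $\mathcal P$. The multilevel sum then has mean squared error $\tilde O(1/(kb))$, and pipelining hides both the preparation and the communication.

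**Proof sketch of Theorem 3.** The objective is a chain of about $\epsilon^{-2}$ links, each with a hidden direction. A task reveals the next direction only at outer queries close to its key, and learning the key takes about $\epsilon^{-2}$ inner calls. Even then, the direction is buried in noise that carries a *label*: the current task together with the tasks already detected in the query. Any useful combination of answers retains a polynomially small trace of these labels. A task whose trace is detected reveals nothing about the next link.

A uniformly smooth function cannot react directly to such a small trace. Each link therefore forces the iterate through $O(\log(1/\epsilon))$ re-encodings, each of which stretches small distances by a constant factor. After them the trace can be read smoothly. Finally, a counting argument shows that every logarithmic stretch of the chain costs either many rounds or many prepared tasks.

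## 5 Conclusion

For compositional learning over a task distribution with bounded-variance oracles, the optimal dimension-free speedup from $K\le\epsilon^{-2}$ devices is $\sqrt K$ up to logarithms, on every connected network. Smooth outer samples restore linear speedup for $K\le\epsilon^{-1}$. We have not determined the optimal rate for $K>\epsilon^{-2}$, the exact logarithmic factors, or the rate in low dimension. The results are theoretical, and we report no experiments.

## A Appendix

### A.1 Convergence Analysis of Algorithms 1 and 2

A task used for $z_t$, and the samples drawn from it, have no influence on $x_0,\dots,x_t$. We may therefore condition on these iterates and treat all such tasks and samples as fresh.

**Lemma 1.** *Fix a task and let $w\eta\le1$. Then $\mathbb E\|u_{w,n}-g_\tau(x_t)\|^2\le2/(wn)$. Moreover, if $\mathbb E\|u-g_\tau(x_t)\|^2\le v$, then*

$$\|\mathbb ED(u,n)-\nabla F_\tau(x_t)\|^2\le v,\qquad \mathbb E\|D(u,n)-\nabla F_\tau(x_t)\|^2\le3(v+2/n).$$

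*Proof.* The $s$-th summand of Eq. (2) has mean $g_\tau(x_s)-g_\tau(x_{s-1})$ and variance at most $\eta^2/n$. Hence $u_{w,n}$ is unbiased, with variance at most $1/(wn)+w\eta^2/n\le2/(wn)$.

Let $G=\nabla g_\tau(x_t)$, and let $\hat G$ and $\hat q$ be the two batch averages in Eq. (3). Then

$$D-\nabla F_\tau=(\hat G-G)^T\hat q+G^T(\hat q-\nabla f_\tau(u))+G^T\big(\nabla f_\tau(u)-\nabla f_\tau(g_\tau(x_t))\big).$$

The first two terms have mean zero and second moments at most $1/n$. The third has second moment at most $v$. ∎

**Lemma 2.** *If $\mathbb E\|z_t-\nabla F(x_t)\|\le\epsilon/4$ for all $t$, the output is $\epsilon$-stationary.*

*Proof.* By 2-smoothness,

$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|z_t-\nabla F(x_t)\|+\eta^2.$$

Summing over $t$ bounds the average of $\mathbb E\|\nabla F(x_t)\|$ by $1/(\eta T)+\epsilon/2+\eta\le\epsilon$. ∎

*Proof of Theorem 1.* We have $k\eta\le1$, so Lemma 1 gives $\mathbb E\|D_j-D_{j-1}\|^2\le C2^{-j}$ for $0\le j\le J+1$. Each of the $J+2$ independent vectors formed by a device thus has variance at most $C/b$. Their means telescope to $\mathbb ED_{J+1}$, whose squared bias is at most $2/(kb)$. Therefore

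$$\mathbb E\|z_t-\nabla F(x_t)\|^2\le C(J+2)/(kb)\le\epsilon^2/16,$$

and Lemma 2 applies.

It remains to schedule the work. Since $k^2\le\epsilon^{-2}$, we have $k\le b$. We can therefore choose $H=O(bJ)$ so that $H/2$ rounds suffice for either of the following: one stage of Eq. (2), or the rest of an iteration including delivery of the new iterate to the next group. We also require that a vector can be forwarded from one group to the next within $H/2$ rounds, which takes no oracle calls.

Suppose inductively that group $s$ knows $x_s$ at time $sH$ for all $s\le t$. Then $x_s$ reaches group $t$ by time $(s+t)H/2$, for $t-k<s\le t$. Group $t$ performs stage $s$ in the interval $[(s+t)H/2,(s+t+1)H/2]$. These intervals do not overlap, and the first starts no earlier than $(t-k+1)H$, when the group's previous turn ends. The last ends at $tH+H/2$, so group $t+1$ knows $x_{t+1}$ at time $(t+1)H$.

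Starting the clock at $-kH$ and broadcasting the output at the end gives $O((T+k)H+K)=O(\epsilon^{-2}bJ)$ rounds. ∎

*Proof of Theorem 2.* We have $w_j\eta\le k\eta\le1$, so $u^{(j)}$ has mean squared error at most $2^{1-j}$. Assumptions 3 and 5 give $\mathbb E\|Y_j\|^2\le C2^{-j}$. The means of the $Y_j$ telescope, leaving squared bias at most $2^{1-J}$. Thus $z_t$ has mean squared error at most $C(J+1)/(kb)$, and Lemma 2 applies.

In each iteration a device makes $O(b)$ calls per level, and global averaging takes $O(k)=O(b)$ rounds. Including $k$ warm-up iterations at $x_0$, the total is $O((T+k)bJ)$. ∎

### A.2 Lower Bound Analysis

Let $\psi(s)=(1+e^{1/s-1/(1-s)})^{-1}$ on $(0,1)$, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. This function is smooth and satisfies $\psi'\ge\psi(1-\psi)$. We will use the standard fact that a nonnegative function $q$ on $\mathbb R$ with $|q''|\le C$ satisfies $|q'|^2\le2Cq$.

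In this section $t$ is a real coordinate, and $d$ is the dimension of the hidden directions.

#### A.2.1 A stretched copy of the sphere

**Lemma 3.** *There is an absolute constant $r_0\in(0,1/10)$ such that the following holds for all integers $d\ge2$ and $h\ge1$. There exist a Euclidean space $\mathcal H\supset\mathbb R^d$ of dimension $d\,3^{O(h)}$, a smooth map $(t,p)\mapsto\gamma_t(p)\in\mathcal H$ on $\mathbb R\times S^{d-1}$ with $\|\gamma_t(p)\|\le3/2$, and a smooth function $\lambda(t)\ge1$ with $|(\log\lambda)'|,|(\log\lambda)''|\le C$, satisfying:*

*(a) For $t\le0$, $\gamma_t(p)=p$ and $\lambda=1$. For $t\ge h$, $\lambda=3^{h/2}$.*

*(b) Let $r(t,y)=\min_p\|y-\gamma_t(p)\|$. On $\{r<2r_0\}$, the minimizer $p(t,y)$ is unique and smooth. There, the first two derivatives of $r^2$ are bounded by $C$, and those of $p$ by $C/\lambda(t)$.*

*(c) On the same set, for every $u\in\mathbb R^d$, the vector $\nabla_y\langle u,p\rangle$ is orthogonal to $\nabla_yr^2=2(y-\gamma_t(p))$. Its norm is at least $\|u-\langle u,p\rangle p\|/(2\lambda)$.*

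*Proof.* For $t\in[j,j+1]$ with $0\le j<h$, set $w_j=\cos(\frac\pi2\psi(t-j))$ and $w_{j+1}=\sin(\frac\pi2\psi(t-j))$, with all other weights zero. Extend the weights as constants for $t\le0$ and $t\ge h$. Ignoring the dimension for now, define

$$\gamma_t(p)=\bigoplus_{j=0}^h w_j(t)\,p^{\otimes3^j},\qquad \lambda(t)^2=\sum_jw_j(t)^23^j.$$

Fix $(t_0,p_0)$ and put $\lambda_0=\lambda(t_0)$. For $v\perp p_0$, let $P(v)$ be the normalization of $p_0+v/\lambda_0$, and let $\Gamma(t,v)=\gamma_t(P(v))$. Three facts hold.

(i) *The derivatives of $\Gamma$ of order at most three are bounded by $C$ when $|t-t_0|\le1$ and $\|v\|\le1$.* Every active exponent $n=3^j$ is at most $C\lambda_0^2$, and

$$P(v)^{\otimes n}=(1+\|v\|^2/\lambda_0^2)^{-n/2}(p_0+v/\lambda_0)^{\otimes n}.$$

The scalar factor has bounded derivatives. The second factor is a polynomial of norm at most $e^{C\|v\|^2}$, also for complex $v$, so Cauchy's estimates bound its derivatives.

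(ii) *$D_v\Gamma(t_0,0)$ is an isometry.* This follows from the definition of $\lambda$.

(iii) *If $\|\gamma_{t_0}(p)-\gamma_{t_0}(p_0)\|\le5r_0$, then $p=P(v)$ with $\|v\|\le Cr_0$.* The inner product of these unit vectors is $\sum_jw_j^2\langle p,p_0\rangle^{3^j}$. It is nonpositive unless $p=P(v)$ for some $v$. In that case, since every active exponent is at least $\lambda_0^2/3$, it is at most

$$(1+\|v\|^2/\lambda_0^2)^{-\lambda_0^2/6}\le(1+\|v\|^2)^{-1/6}.$$

We next reduce the dimension, using two known results. A polynomial of degree $n$ bounded by one on the unit ball has gradient at most $n^2$ there [21]. Any $M$ vectors in a unit ball can be mapped linearly into dimension $O(\delta^{-2}\log M)$ with all inner products changed by at most $\delta$ [22].

For each $n=3^j$ with $j\ge1$, apply the second result to the tensors $p^{\otimes n}$, with $p$ in a $1/(4n^2)$-net of the unit ball. Call the resulting map $\mathsf S_j$. By the first result, the polynomial

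$$\langle\mathsf S_jp^{\otimes n},\mathsf S_jq^{\otimes n}\rangle-\langle p,q\rangle^n$$

is bounded by $2\delta$ for all $p,q$ in the ball. Its derivatives of order at most three in each variable are bounded by $2\delta n^{12}$. Take $\delta=c\,r_0^23^{-12h}$, and replace $p^{\otimes3^j}$ by $\mathsf S_jp^{\otimes3^j}$ for $j\ge1$. Inner products among values and derivatives of $\Gamma$ up to order three change by at most $r_0^2$. Thus (i) persists, (ii) holds up to an error $O(r_0^2)$, and (iii) holds with $4r_0$ in place of $5r_0$. The dimension is now $d\,3^{O(h)}$.

Finally, let $r(t_0,y)<2r_0$ and let $p_0$ be a minimizer. By (iii), every minimizer lies in the chart ball $\|v\|\le Cr_0$. On this ball, $E(v)=\frac12\|y-\Gamma(t_0,v)\|^2$ has Hessian

$$D_v\Gamma^TD_v\Gamma-\langle y-\Gamma,D_v^2\Gamma\rangle=\mathrm{Id}+O(r_0).$$

For small $r_0$, the minimizer is therefore unique. Applying the implicit function theorem to $\nabla_vE=0$ and using (i) bounds the first two derivatives of $v(t,y)$ by $C$. The first two derivatives of $P$ are at most $C/\lambda_0$, which proves (b). The same theorem gives

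$$\nabla_y\langle u,p\rangle=\lambda_0^{-1}D_v\Gamma\,(\nabla_v^2E)^{-1}(u-\langle u,p_0\rangle p_0).$$

This vector is tangent to $\gamma_{t_0}(S^{d-1})$, and (c) follows. ∎

#### A.2.2 The chain

Let $\alpha=r_0^2/4$. For a unit vector $u\in\mathbb R^d$, define

$$I(t,y)=\psi\big(2-r^2/r_0^2\big)\;\psi\big(\lambda(t)(\langle u,p\rangle-1+2\alpha)/\alpha\big)$$

on $\{r<2r_0\}$, and $I=0$ elsewhere. By Lemma 3(b), $I$ is smooth and its first two derivatives are bounded by $C$. Where $I>0$, we have $\|y\|<2$, $\|u-p\|<r_0$ and $\langle u,p\rangle>0.9$.

We need two further properties:

$$\|\nabla_yI\|\ge cI(1-I),\qquad\qquad \langle\nabla_yI,u-y\rangle\ge0\ \text{ for }t\le0.\tag{5}$$

For the first, the two factors of $I$ have orthogonal $y$-gradients by Lemma 3(c). The first factor varies only where $r\ge r_0$, and the second only where $1-\langle u,p\rangle^2\ge\alpha$. Hence each factor $\chi$ satisfies $\|\nabla_y\chi\|\ge c\chi(1-\chi)$, which gives the claim.

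For the second, let $t\le0$. The gradients of the factors are nonnegative multiples of $p-y$ and $u-\langle u,p\rangle p$. Where the first contributes, $\langle p-y,u-y\rangle\ge r^2-r\|u-p\|\ge0$. The second vector is orthogonal to $y$, so its inner product with $u-y$ is nonnegative too.

Choose a smooth nondecreasing function $a$ with $|a'|,|a''|\le C$, equal to $1$ for $t\le-4$, equal to $2t+8$ on $[-3,h+3]$, and constant for $t\ge h+4$. Put $b(t)=\psi(-t)$, and define

$$V=a(t)I+1-b(t)\big(1-e^{-\|y-u\|^2}\big),\qquad s=\psi(V-2h-9).$$

Then $V\ge0$, and $V$ and its first two derivatives are bounded by $Ch$. Moreover,

$$s>0\quad\Longrightarrow\quad t>h\ \text{ and }\ I>0.\tag{6}$$

Let $A(t,y)=A_1(t)+A_2(\|y\|)$, where $A_1'(t)=2\psi(t+2)-1$, $A_2'(\rho)=\psi(\rho-2)$, and both functions have minimum zero.

**Lemma 4.** *For every constant $\kappa\ge1$, at every point with $s<1$ we have $\|\nabla(A-\kappa V)\|\ge c/(\kappa h)$.*

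*Proof.* Let $\delta$ be this norm, and suppose that $\kappa h\delta$ is smaller than a small absolute constant.

If $t\le-2$, the $t$-derivative of $A-\kappa V$ is at most $-1$. If $\|y\|\ge3$, its radial derivative in $y$ is at least $1$. Hence $t>-2$ and $\|y\|<3$.

If $b>0$, then $t<0$. Take the inner product of the $y$-gradient with $y-u$. The contributions of $A_2$ and $I$ are nonnegative, the latter by Eq. (5). The remaining term then gives

$$\kappa b\|y-u\|\le C\delta,$$

and this also holds when $b=0$. Since $\nabla_yA=0$ where $I>0$, Eq. (5) now yields

$$\kappa aI(1-I)\le C\delta,\qquad \kappa a|\partial_tI|\le C\kappa a\sqrt{I(1-I)}\le C\sqrt{\kappa h\delta}.$$

Consider

$$\partial_t(A-\kappa V)=A_1'-\kappa a'I-\kappa a\,\partial_tI+\kappa b'\big(1-e^{-\|y-u\|^2}\big).$$

Suppose that $I\ge1/2$. Then $a(1-I)\le C\delta$, so $I\ge0.9$. Since $s<1$, we have $aI<2h+10$, so $a<2h+11$ and $t<h+3$. Thus $a'=2$. As $b'\le0$, the derivative is at most $-1/2$.

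Suppose instead that $I<1/2$. Then $\kappa I\le C\delta$. For $t\le0$ we have $I(t,u)=1$ and $I$ is Lipschitz, so $b>0$ implies $\|y-u\|\ge c$. Hence $\kappa b\le C\delta$. It follows that $t>-1$, $A_1'=1$ and $\kappa|b'|\le C\sqrt{\kappa\delta}$. The derivative is at least $1/2$.

Both cases contradict the smallness of $\delta$. ∎

Take unit vectors $u_1,\dots,u_m$ and a variable $x=(x_1,\dots,x_m)$ with blocks $x_n=(t_n,y_n)$. Let $V_n$, $s_n$ and $p_n$ be the quantities above for $u_n$ and $x_n$, and set $s_0=1$. Define

$$G_n=s_{n-1}^2V_n,\qquad \Phi(x)=\sum_{n=1}^m\big(A(x_n)-G_n\big).$$

Then $\Phi(0)-\inf\Phi\le Chm$.

Suppose that $s_m<1$, and let $n$ be the first index with $s_n<1$. The gradient of $\Phi$ in block $n$ equals $\nabla A-\kappa\nabla V_n$, where

$$\kappa=1+2s_n\psi'(V_n-2h-9)V_{n+1}\in[1,Ch]$$

and $V_{m+1}=0$. Lemma 4 gives

$$s_m<1\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge c/h^2.\tag{7}$$

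#### A.2.3 Tasks and oracles

For a large absolute constant $C_1$, set

$$Q=\lceil\epsilon^{-9}\rceil,\quad N=Q^3,\quad d=N^5,\quad h=\lceil8\log_3N\rceil,\quad\sigma=C_1^2h^5\epsilon,\quad m=\lfloor\sigma^{-2}\rfloor.$$

**Hidden directions.** Name $d_0=m+N(N+1)$ of the standard basis vectors of $\mathbb R^d$ as follows: $\mathsf u_1,\dots,\mathsf u_m$, and $\mathsf e_{q,i}$ for *rows* $q\in[N]$ and *columns* $i\in\{0,\dots,N\}$. Let $P_0$ be the projection onto their span. The family of problems is indexed by an orthogonal matrix $U$, and $u_n=U\mathsf u_n$.

**Tasks.** A task consists of a uniformly random *type* $i\in[N]$ and an independent *key* $\theta=m^{-1/2}\sum_{j=1}^m\theta_j$. Here $\theta_j$ is a uniformly random unit vector in the $j$-th summand of $(\mathbb R^d)^m$, and the $\theta_j$ are independent. The inner oracle is

$$\mathsf g(x;\xi)=(x,\sqrt m\,\theta_\xi),\qquad \xi\text{ uniform on }[m].$$

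Its mean is $(x,\theta)$, its variance is at most $m$, and its Jacobian is constant.

**Detection.** For $p\in S^{d-1}$ and $i\in[N]$, let

$$E_i(p)=\sum_q\langle U\mathsf e_{q,i},p\rangle^2,\qquad S(p)=\{i\in[N]:E_i(p)\ge N^{-2}\}.$$

Put $\beta_i=\psi(2N^2E_i-1)$, let $\bar\beta$ be the average of the $\beta_i$, and define

$$\omega_i=\psi(3-4\bar\beta)\,\frac{\beta_i-\bar\beta}{1-\bar\beta},$$

with $\omega_i=0$ when $\bar\beta\ge3/4$. The $\omega_i$ are bounded and average to zero. If $i\in S(p)$ and $\bar\beta\le1/2$, then $\omega_i=1$.

The first two derivatives of $\omega_i$ in $p$ are at most $CN^2$ and $CN^4$. Write $\omega_{i,n}=\omega_i(p_n)$ and $\omega_{i,0}=0$. On the support of $s_n$, Eq. (6) and Lemma 3 give $\lambda\ge N^4$. Hence the first two derivatives of $\omega_{i,n}$ in $x_n$ are at most $CN^{-2}$ there. This is the purpose of the stretching.

**Outer function.** Let $\Lambda(v)=\psi(1-4\|v-\theta\|^2)$ and $\Theta_n=\psi(1-\sum_{j\ge n}s_j^2)$. The outer function of the task $(i,\theta)$ is

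$$\mathsf f(x,v)=\Phi(x)+\sum_{n=1}^m\big[1-\Lambda(v)(1-\omega_{i,n-1})\big]\Theta_nG_n.\tag{8}$$

Since $\Lambda(\theta)=1$ and the $\omega_i$ average to zero, the population objective is $\Phi$.

**Outer oracle.** The function $\mathsf f$ depends on $U$ only through the scalars $\langle u_n,p_n\rangle$, $\langle u_n,y_n\rangle$ and $\omega_{i,n}$. The chain rule gives

$$\nabla\mathsf f=J_0+\sum_{n=1}^mJ_nu_n+\varrho.$$

Here $J_0$ is the gradient with these scalars frozen, $J_nu_n$ arises from differentiating the two inner products, and $\varrho$ arises from differentiating the $\omega_{i,n}$. The vector $J_0$ and the linear maps $J_n$ are determined by the query, the task and the values of the scalars. The map $J_n$ takes values in block $n$.

The *level* of a query is $\ell=\max\{n:s_n>0\}$. Its *label* is $S(p_\ell)$, or $\emptyset$ if $\ell=0$. The two inner products enter only through $V_n$, and $J_n$ is proportional to $\partial\mathsf f/\partial V_n$. Eq. (8) shows that

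$$\frac{\partial\mathsf f}{\partial V_n}=0\quad(n>\ell+1),\qquad \frac{\partial\mathsf f}{\partial V_{\ell+1}}=-s_\ell^2\,\Lambda(v)(1-\omega_{i,\ell})\quad(\ell<m).$$

A *noise vector with label $S$* is

$$e=\pm(|S|+1)^{-1/2}\sum_{i'\in S\cup\{0\}}\mathsf e_{q,i'},$$

with a fresh uniform sign and a fresh uniform row $q$. At a query with level $\ell$ and label $S$, on a task of type $i$, the oracle *issues* the following vectors.

- For every $1\le n\le\ell$, it issues an *old vector* $z_n=\mathsf u_n+e$, with label $S$.
- If $\ell<m$ and $\Lambda(v)(1-\omega_{i,\ell})\ne0$, it issues a *frontier vector* $z_{\ell+1}=\mathsf u_{\ell+1}+\sqrt m\,e$, with label $S\cup\{i\}$.

It returns

$$J_0+\sum_{z_n\text{ issued}}J_nUz_n+N\chi\varrho,\qquad \chi\sim\mathrm{Bernoulli}(1/N).$$

This is unbiased, because $J_n=0$ whenever $z_n$ is not issued.

**Lemma 5.** *For every task, $\|\nabla^2\mathsf f\|\le Ch^3$, and the outer oracle has second moment at most $Ch^6m$.*

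*Proof.* The function $G_n$ depends on two adjacent blocks and satisfies

$$|G_n|\le Chs_{n-1}^2,\qquad\|\nabla G_n\|\le Ch^2s_{n-1},\qquad\|\nabla^2G_n\|\le Ch^3.$$

The same bounds hold for $(1-\omega_{i,n-1})G_n$. In particular, $\|\nabla^2\Phi\|\le Ch^3$ and $\|\nabla\Phi\|\le Ch^2\sqrt m$.

Let $\tilde G_n$ be either $G_n$ or $(1-\omega_{i,n-1})G_n$, and consider $X=\sum_n\Theta_n\tilde G_n$. Near a given point, only indices with $\sum_{j\ge n}s_j^2\le1$ contribute. Over these indices,

$$\sum_ns_{n-1}^2\le2,\qquad\|\nabla\Theta_n\|\le Ch,\qquad\|\nabla^2\Theta_n\|\le Ch^2.$$

Thus $|X|\le Ch$ and $\|\nabla X\|\le Ch^2$. In the Hessian of $X$, the sum $\sum\Theta_n\nabla^2\tilde G_n$ is block tridiagonal with bounded blocks. The sum $\sum\tilde G_n\nabla^2\Theta_n$ is controlled by $\sum s_{n-1}^2\le2$. For a unit direction $\dot x$, the cross terms are at most

$$Ch^3\sum_ns_{n-1}\|(\dot x_{n-1},\dot x_n)\|\le Ch^3$$

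by Cauchy–Schwarz. Hence $\|\nabla^2X\|\le Ch^3$. Since $\Lambda$ has bounded derivatives, we obtain $\|\nabla^2\mathsf f\|\le Ch^3$ and $\|\nabla\mathsf f\|\le Ch^2\sqrt m$.

The same bound on $\sum s_{n-1}^2$ gives $|\partial\mathsf f/\partial V_n|\le Ch$ and $\|\varrho\|\le ChN^{-2}$. Together with $\|Dp\|\le C/\lambda$, the first of these gives $\|J_n\|\le Ch^2$. The at most $m$ old vectors and the single frontier vector therefore contribute variance at most $Ch^4m$. The last term of the oracle contributes at most $N\|\varrho\|^2\le C$. ∎

Now put $\mu=C_1h^2\epsilon$ and $x_0=0$, and rescale the functions and their oracles:

$$f_\tau(\cdot)=\mu\sigma\,\mathsf f(\cdot/\sigma),\qquad g_\tau(x;\xi)=\sigma\,\mathsf g(x/\sigma;\xi).$$

The outer smoothness is at most $Ch^3\mu/\sigma$, and the outer second moment is at most $Ch^6m\mu^2$. The inner variance is at most $\sigma^2m$, and the initial gap is at most $Chm\mu\sigma$. All four are at most one when $C_1$ is large. Thus Assumptions 2–4 hold, in dimension $\mathrm{poly}(1/\epsilon)$.

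By Eq. (7), and again for large $C_1$, every point of level below $m$ has $\|\nabla F\|>2\epsilon$. From now on we use the unscaled coordinates.

#### A.2.4 What an algorithm can learn

Draw $U$ from the Haar distribution. Treat the algorithm's output as one more outer query in round $R+1$. Since $(W+1)m\le Q$, there are at most $Q$ tasks, queried blocks and issued vectors. Call a task *opened* if some outer query on it has $\Lambda(v)>0$.

**Lemma 6.** *With probability $1-O(1/Q)$, all of the following hold.*

*(E1) No type is drawn twice, no row is drawn twice, and every $\chi$ is zero.*

*(E2) Every opened task has received more than $m/2$ inner calls.*

*(E3) For every outer query and every block for which $p_n$ is defined, $P_0U^Tp_n$ is within $1/(2N)$ of the span of the vectors issued in earlier rounds.*

*Proof.* The union bound shows that (E1) fails with probability $O(Q^2/N)$.

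For (E2), modify the interaction so that $\Lambda$ is replaced by zero on every task that has received at most $m/2$ inner calls. For such a task, the unseen $\theta_j$ are independent of the transcript. Their contribution $\theta'$ to the key has $\|\theta'\|^2\ge1/2$. If $\|v-\theta\|<1/2$, then $\|v\|\le3/2$ and $\langle v,\theta'\rangle>1/8$. Since $\mathbb E\langle v,\theta'\rangle^2\le\|v\|^2/d$, this has probability $O(1/d)$ per query. The modified and true interactions agree until such an event occurs.

For (E3), consider the interaction with every $\chi=0$, and condition on all randomness other than $U$. This interaction can be simulated using only two kinds of access to $U$:

- products $U^Tw$, where $w$ is some $p_n$ or the $\mathbb R^d$-component of some $y_n$;
- products $Uz$, for issued vectors $z$.

In each round, evaluate all products of the first kind before those of the second. At any moment, these products determine $U$ on a subspace $\mathcal D$ of dimension at most $3Q$. By invariance of the Haar distribution, $U$ is conditionally a uniformly random isometry from $\mathcal D^\perp$ to $(U\mathcal D)^\perp$.

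A product of the first kind that enlarges $\mathcal D$ therefore adds a uniformly random unit vector of $\mathcal D^\perp$. Call these vectors $o_1,o_2,\dots$. They are orthonormal, and

$$\mathbb E\sum_j\|P_0o_j\|^2\le\frac{2Qd_0}{d-3Q}=O(Q/N^3).$$

By Markov's inequality, the sum is at most $(4N)^{-2}$ with probability $1-O(Q/N)$. On this event, $\|P_0o\|\le\|o\|/(4N)$ for every $o$ in their span.

After the product $U^Tp_n$ has been evaluated, we have $U^Tp_n=z+o$. Here $z$ lies in the span of the vectors issued in earlier rounds, and $o$ lies in the span of the $o_j$. Since $P_0z=z$, we have $\|(\mathrm{Id}-P_0)o\|\le1$, and hence $\|o\|\le2$. Therefore $\|P_0U^Tp_n-z\|=\|P_0o\|\le1/(2N)$. ∎

We work on the event of Lemma 6. Let $\mathcal O$ be the set of types of opened tasks. By (E2), $|\mathcal O|\le2W/m$.

If a type $i$ occurs in no label issued in earlier rounds, (E3) gives $E_i(p_n)\le1/(4N^2)$. Then $\beta_i=0$ and $i\notin S(p_n)$. A type can enter a label for the first time only through a frontier vector, which requires $\Lambda>0$. By induction over the rounds, all labels are subsets of $\mathcal O$, and $\bar\beta\le Q/N\le1/2$ at every query. Consequently,

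$$\text{a task issues a frontier vector only if its type is outside the label of the query.}\tag{9}$$

#### A.2.5 Counting

Fix an integer $k\ge1$ and let $H=m/(16k)$. For $S\subseteq\mathcal O$, let $\mathcal E(S,n,r)$ be the following statement: *some outer query made in a round at most $r$ has level at least $n$ and label contained in $S$.* This statement is monotone in each argument.

**Lemma 7.** *If $\mathcal E(S,n,r)$ holds and $n\ge1$, then at least one of the following holds:*

*(a) $\mathcal E(S,n-1,r-H)$;*

*(b) there are $k$ distinct types $i\in S$ for which $\mathcal E(S\setminus\{i\},n-1,r)$ holds.*

*Proof.* Take an earliest query witnessing $\mathcal E(S,n,r)$. Let $\ell\ge n$ be its level and let $p=p_\ell$. By (E3), $P_0U^Tp$ is within $1/(2N)$ of a combination $\sum_z\nu_zz$ of vectors issued in earlier rounds. Call $z$ *used* if $|\nu_z|\ge1/(10Q)$.

Distinct issued vectors have their noise in distinct rows. So if a used vector has the type $i$ in its label, then

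$$\sqrt{E_i(p)}\ \ge\ \frac1{10Q\sqrt{Q+1}}-\frac1{2N}\ \ge\ \frac1N.$$

Thus the label of every used vector is contained in $S(p)\subseteq S$.

By Eq. (6), $\langle u_\ell,p\rangle>0.9$. The unused vectors contribute at most $0.1$ to this inner product. Hence the used vectors containing $\mathsf u_\ell$ satisfy $\sum|\nu_z|\ge1/2$.

None of them is an old vector. Otherwise the query that issued it would have level at least $\ell$ and label contained in $S$, and would be an earlier witness. They are therefore all frontier vectors. Their noise components are orthogonal and have norm $\sqrt m$, so $m\sum\nu_z^2\le4$. By Cauchy–Schwarz, there are at least $m/16$ of them.

Each was issued by a query of level $\ell-1$ on a task whose type $i$ lies in $S$. By Eq. (9), the label of that query is contained in $S\setminus\{i\}$. If one of them was issued in a round at most $r-H$, then (a) holds. Otherwise they were all issued within at most $H$ rounds. By (E1), each type belongs to a single device, and so issues at most one frontier vector per round. They then come from at least $m/(16H)=k$ distinct types, and (b) holds. ∎

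Different types in (b) may rely on different earlier queries, so one application need not remove $k$ types at once. The next lemma overcomes this at a logarithmic cost. Let $j=\lceil\log_2Q\rceil$.

**Lemma 8.** *If $\mathcal E(S,n,r)$ holds and $n\ge j$, then either $\mathcal E(S,n-j,r-H)$ holds, or $\mathcal E(S',n-j,r)$ holds for some $S'\subseteq S$ with $|S'|\le|S|-k/2$.*

*Proof.* Apply Lemma 7 recursively to depth $j$. If case (a) ever occurs, monotonicity gives the first conclusion.

Otherwise we obtain $k^j$ distinct sequences $(i_1,\dots,i_j)$ of elements of $S$. Each has a witnessing query, made by round $r$, of level at least $n-j$ and with label contained in $S\setminus\{i_1,\dots,i_j\}$. There are at most $Q$ queries, so one query witnesses at least $k^j/Q$ sequences. If its label is $S'$, then

$$|S\setminus S'|^j\ge k^j/Q\ge(k/2)^j.\qquad∎$$

*Proof of Theorem 3.* Suppose that the algorithm finds an $\epsilon$-stationary point for every $U$. Points of level below $m$ have gradient norm greater than $2\epsilon$, so the output has level $m$ with probability at least $1/2$. Some run therefore satisfies both the event of Lemma 6 and $\mathcal E(\mathcal O,m,R+1)$.

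Apply Lemma 8 to this run $\lfloor m/j\rfloor$ times. The first alternative can occur at most $(R+1)/H$ times, and the second at most $2|\mathcal O|/k$ times. Hence

$$\Big\lfloor\frac mj\Big\rfloor\le\frac{16k(R+1)}m+\frac{4W}{km}.$$

Choosing $k=\lceil\sqrt{W/R}\rceil$ makes the right-hand side at most $68\sqrt{RW}/m$. Since $m=\Theta(\epsilon^{-2}h^{-10})$, and both $h$ and $j$ are $\Theta(\log(1/\epsilon))$, we conclude that

$$\sqrt{RW}\ \ge\ \frac{c\,m^2}{j}\ \ge\ \frac{c}{\epsilon^4\log^{21}(1/\epsilon)}.\qquad∎$$
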